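# Optimal Resolution Bounds for Integer Scoring Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring system is a linear classifier whose coefficients are small integers. We ask how large these integers must be to match the training accuracy of a real-valued classifier with normalized margin $\gamma$ on $N$ examples with $P$ features. Ustun and Rudin showed that a range exceeding $\sqrt P/(2\gamma)$ suffices, and standard randomized rounding gives $\sqrt{2\ln N}/(2\gamma)$. We prove a bound $R(N,P-1)/(2\gamma)$ that is strictly smaller than both, where $R$ is defined by inverting the binary entropy function. We also prove a matching lower bound. Together, these determine the worst-case range, including its leading constant, as $N\to\infty$ and $\gamma\to0$, uniformly in $P$. The upper bound is attained by a deterministic algorithm with $O(NP)$ operations, and its dimension-free form remains optimal for binary features. Finally, for every fixed margin outside an explicit sequence of thresholds, we find the exact order of the worst-case range. For $\gamma>1/\sqrt2$, it is polynomially smaller than both earlier bounds.

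## 1 Introduction

A *scoring system* classifies a case by adding up a small integer number of points for each feature. Before such a model is trained, someone has to fix the largest number of points $\Lambda$ that a feature may receive. A small value keeps the model easy to use, but it may exclude every accurate classifier.

Ustun and Rudin (2016, Theorem 1) addressed this choice with their Minimum Margin Resolution Bound. Suppose that the examples $x_1,\dots,x_N\in\mathbb R^P$ have Euclidean norm at most $X_{\max}$ and lie at distance at least $\gamma_{\min}$ from the decision boundary of a real-valued linear classifier. If
$$\Lambda>\frac{X_{\max}\sqrt P}{2\gamma_{\min}},\tag{1}$$
then some coefficient vector in $\{-\Lambda,\dots,\Lambda\}^P$ is at least as accurate on the training data. Their proof rounds each coefficient to the nearest grid point. It makes no use of the number of examples, and it leaves open how much resolution is necessary.

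We determine the necessary resolution. Our contributions are the following.

- We replace $\sqrt P$ in (1) by an explicit quantity $R(N,P-1)<\min\{\sqrt P,\sqrt{2\ln N}\}$. The proof uses a deliberately biased rounding rule, which preserves sparsity and sign constraints.
- We show that $R(N,P-1)$ is asymptotically optimal, constant included, whatever the relation between $N$ and $P$. This lower bound applies to all integer classifiers, however they are trained.
- We show that the dimension-free value $\sqrt{2\ln N}$ cannot be reduced by a constant factor even when all features are binary.
- For a fixed ratio $\gamma=\gamma_{\min}/X_{\max}$ with $1-\frac1q<\gamma^2<1-\frac1{q+1}$, where $q$ is a positive integer, we show that the worst-case resolution has order $\min\{P,\ln N\}^{1/(2q)}$.

Section 2 describes the rounding method. Section 3 states the matching upper and lower bounds. Section 4 treats binary features and large margins. Proofs are collected in Appendix A.

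### 1.1 Related Work

**Rounding Linear Classifiers.** Chi and Birbil (2026) extend the analysis behind (1) to risk scores with several thresholds. Chevaleyre et al. (2013) apply randomized rounding (Raghavan and Thompson, 1987) to classifiers trained with the hinge loss. Alon and Klartag (2017) combine unbiased randomized rounding with Hoeffding's inequality to preserve finitely many inner products. In our setting, that argument replaces $\sqrt P$ by $\sqrt{2\ln N}$. We therefore regard $\min\{\sqrt P,\sqrt{2\ln N}\}$ as the best previously available factor.

**Lower Bounds and Discrepancy.** Servedio (2007) and Long and Servedio (2014) bound the integer weights of halfspaces on the Boolean cube and on Hamming balls. Grønlund et al. (2019) use discrepancy to bound the margin lost when a voting classifier is sparsified. The closest geometric work is by Chandrasekaran and Vempala (2014), who use linear discrepancy to relate the inradius of a random polytope to its integer feasibility. Bounds of Komlós type (Guo et al., 2026) control rounding error through the column norms of the data matrix, which are not the quantities in (1). We know of no earlier result that identifies the leading constant for the resolution problem.

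**Approximating Directions.** Bárány and Simányi (2005) determine how well vectors with entries in $\{-1,0,1\}$ approximate arbitrary directions. Zadeh and Constantinides (2026) study general scalar alphabets. Our lower bound for large margins borrows from this literature the idea of a vector whose mass is spread over many scales.

## 2 Methodology

Let $(x_i,y_i)_{i=1}^N$ be a dataset with $x_i\in\mathbb R^P$, $y_i\in\{-1,1\}$ and $N,P\ge2$. For a positive integer $\Lambda$, write
$$\mathcal L_\Lambda=\{-\Lambda,\dots,\Lambda\}^P,\qquad \operatorname{Loss}(\lambda)=\sum_{i=1}^N\mathbb 1[y_i\lambda^Tx_i\le0].$$
A *baseline* is a nonzero vector $\rho\in\mathbb R^P$. We set
$$X_{\max}=\max_i\|x_i\|_2,\qquad \gamma_{\min}=\min_i\frac{|\rho^Tx_i|}{\|\rho\|_2},$$
assume that $X_{\max}>0$, and call $\gamma_{\min}/X_{\max}$ the *normalized margin*.

For $\gamma\in(0,1]$, the *worst-case resolution* $\Lambda^*(N,P,\gamma)$ is the least positive integer $\Lambda$ with the following property. For every dataset of at most $N$ examples in $\mathbb R^P$ and every baseline $\rho$ with normalized margin at least $\gamma$, some $\lambda\in\mathcal L_\Lambda$ has $\operatorname{Loss}(\lambda)\le\operatorname{Loss}(\rho)$. Appending zero features shows that $\Lambda^*$ is nondecreasing in $P$.

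### 2.1 The Rounding Radius

For $t\in[0,1]$, let
$$I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\sum_{m\ge1}\frac{t^{2m}}{2m(2m-1)}.$$
This function increases from $0$ to $\ln2$. For a real number $n>1$ and an integer $d\ge1$, define
$$R(n,d)=\sqrt d\;I^{-1}\!\left(\min\left\{\frac{\ln n}d,\ \ln2\right\}\right).$$
Equivalently, $R(n,d)$ is the largest $r\in[0,\sqrt d]$ with $d\,I(r/\sqrt d)\le\ln n$.

**Remark 1.** The series gives $t^2/2<I(t)\le t^2\ln2$ for $t>0$. Hence
$$\sqrt{\min\{d,\log_2n\}}\le R(n,d)\le\sqrt d,\qquad R(n,d)<\sqrt{2\ln n}.\tag{2}$$

**Remark 2.** For $0<\alpha\le1$, the series gives $I(\sqrt\alpha\,t)\le\alpha I(t)$. Hence
$$R(n^\alpha,d)\ge\sqrt\alpha\,R(n,d).\tag{3}$$

**Remark 3.** Since $\ln2-\frac12<\frac14$, we have $I(t)\le\frac{t^2}2(1+\frac{t^2}2)$. If $d\ge2\ln n$, then $t=R(n,d)/\sqrt d$ satisfies $dI(t)=\ln n$ and $t^2/2\le(\ln n)/d$. In that case,
$$R(n,d)^2\ge\frac{2\ln n}{1+(\ln n)/d}.\tag{4}$$

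### 2.2 Biased Rounding

Fix $t\in(0,1)$, and put $\theta=\operatorname{artanh}t$ and $\beta=\theta/t$. The *$t$-biased rounding* of a real number $w$ is the following random integer $z$. If $w$ is an integer, then $z=w$. Otherwise, let
$$c=2(w-\lfloor w\rfloor)-1,\qquad h=\begin{cases}\beta c&\text{if }|c|\le t,\\ \operatorname{artanh}c&\text{if }|c|>t.\end{cases}$$
We take $z=\lceil w\rceil$ with probability $(1+\tanh h)/2$, and $z=\lfloor w\rfloor$ otherwise. The rule tends to unbiased rounding as $t\to0$ and to nearest-integer rounding as $t\to1$.

**Lemma 1 (Moment Bound).** *For all real $w$ and $s$, the $t$-biased rounding $z$ of $w$ satisfies*
$$\ln\mathbb E\,e^{2s(w-z)}\le\ln\cosh\theta+\frac{s^2-\theta^2}{2\beta}.$$

*Proof.* See Appendix A.

Unbiased rounding violates this inequality. At $s=\theta$, its left side would be $\theta c+\ln(\cosh\theta-c\sinh\theta)$, which exceeds $\ln\cosh\theta$ for small $c>0$. For $|c|\le t$, our rule gives Gaussian weights to the two neighboring integers, in the spirit of Klein (2000). For $|c|>t$, it is unbiased, and the estimate that we use in that case is the inequality of Kearns and Saul (1998).

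**Lemma 2 (Simultaneous Rounding).** *Let $w,a_1,\dots,a_N\in\mathbb R^d$ with $\|a_i\|_2\le1$, and let $1\le k<N$ be an integer. There is a vector $z$ with $z_j\in\{\lfloor w_j\rfloor,\lceil w_j\rceil\}$ such that*
$$a_i^T(w-z)\le\tfrac12R(N/k,d)$$
*for all but at most $k-1$ indices $i$. Algorithm 1 finds such a vector.*

*Proof.* See Appendix A.

> **Algorithm 1: Derandomized Biased Rounding**
>
> 1. If $N/k\ge2^d$, round each $w_j$ to a nearest integer and stop.
> 2. Set $t=R(N/k,d)/\sqrt d$ and $\theta=\operatorname{artanh}t$. Write $\phi_{ij}(u)=\exp\big(2\theta\sqrt d\,a_{ij}(w_j-u)\big)$.
> 3. Compute the mean $M_{ij}$ of $\phi_{ij}$ under the $t$-biased rounding of $w_j$. Set $W_i=\prod_jM_{ij}$.
> 4. For $j=1,\dots,d$, choose $z_j\in\{\lfloor w_j\rfloor,\lceil w_j\rceil\}$ to minimize $\sum_iW_i\phi_{ij}(z_j)/M_{ij}$. Then replace each $W_i$ by $W_i\phi_{ij}(z_j)/M_{ij}$.

Step 4 is the method of conditional expectations (Raghavan, 1988). Once the scalar $t$ is known, the algorithm uses $O(Nd)$ arithmetic operations and evaluations of elementary functions.

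## 3 Bounds on Training Accuracy

### 3.1 Sufficient Resolution

We begin with the improved form of (1).

**Theorem 1 (Entropy Resolution Bound).** *Let $\rho$ be a baseline with $\gamma_{\min}>0$ on a dataset of $N$ examples in $\mathbb R^P$. If the integer $\Lambda$ satisfies*
$$\Lambda>\frac{\|\rho\|_\infty}{\|\rho\|_2}\cdot\frac{X_{\max}\,R(N,P-1)}{2\gamma_{\min}},\tag{5}$$
*then one call to Algorithm 1 yields $\lambda\in\mathcal L_\Lambda$ with*
$$\operatorname{sign}(\lambda^Tx_i)=\operatorname{sign}(\rho^Tx_i)\quad\text{for all }i.$$
*In particular, $\operatorname{Loss}(\lambda)=\operatorname{Loss}(\rho)$. Moreover, $\lambda_j\rho_j\ge0$ for all $j$, and $\lambda_j=0$ whenever $\rho_j=0$.*

*Proof.* See Appendix A.

Since every prediction is preserved, so are the true and false positive rates on the training data. The following table compares the three factors for some dataset sizes listed by Ustun and Rudin (2016).

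| Dataset | $N$ | $P$ | $\sqrt P$ | $\sqrt{2\ln N}$ | $R(N,P-1)$ |
|---|---|---|---|---|---|
| mammo | 961 | 12 | 3.46 | 3.71 | 3.23 |
| adult | 32561 | 36 | 6.00 | 4.56 | 4.32 |
| spambase | 4601 | 57 | 7.55 | 4.11 | 4.00 |
| mushroom | 8124 | 113 | 10.63 | 4.24 | 4.19 |

The gain over (1) can be arbitrarily large. The gain of $R$ over the better of the two earlier factors is bounded, but it does not vanish asymptotically. For example, when $P\sim2\ln N$, the ratio tends to $I^{-1}(1/2)\approx0.904$.

The resolution can be lowered further if a few additional errors are acceptable.

**Corollary 1 (Resolution with an Error Budget).** *Let $\rho$ be any baseline, let $g>0$, and let $1\le k<N$ be an integer. If $\Lambda>X_{\max}R(N/k,P-1)/(2g)$, then some $\lambda\in\mathcal L_\Lambda$ satisfies*
$$\operatorname{Loss}(\lambda)\le\#\{i:y_i\rho^Tx_i<g\|\rho\|_2\}+k-1.$$

*Proof.* See Appendix A.

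### 3.2 Necessary Resolution

An integer program can search all of $\mathcal L_\Lambda$, so it might be expected to need less resolution than a rounding procedure. The next theorem shows that it has no asymptotic advantage in the worst case.

**Theorem 2 (Optimality of the Entropy Resolution Bound).** *There is an absolute constant $C$ such that, for all $N\ge3$, $P\ge2$ and $\gamma\in(0,1]$,*
$$\left(1-C\gamma-C\,\frac{\ln\ln N}{\ln N}\right)\frac{R(N,P-1)}{2\gamma}\ \le\ \Lambda^*(N,P,\gamma)\ \le\ \frac{R(N,P-1)}{2\gamma}+1.$$
*Consequently, as $N\to\infty$ and $\gamma\to0$, uniformly in $P$,*
$$\Lambda^*(N,P,\gamma)=(1+o(1))\,\frac{R(N,P-1)}{2\gamma}.$$

*Proof.* See Appendix A.

With $d=P-1$, the formula has three regimes:
$$2\gamma\,\Lambda^*\sim\begin{cases}\sqrt{2\ln N}&\text{if }\ln N=o(d),\\ \sqrt d\;I^{-1}(\alpha)&\text{if }(\ln N)/d\to\alpha\in(0,\ln2),\\ \sqrt d&\text{if }N\ge2^d.\end{cases}$$
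Thus the two earlier methods are asymptotically optimal at the two extremes, and neither of their bounds is optimal in the middle regime.

The datasets in the lower bound are separable. If we construct one with at most $\lfloor N/k\rfloor$ examples and repeat each example $k$ times, then any classifier that errs makes at least $k$ errors. Hence Corollary 1 is also asymptotically optimal as $N/k\to\infty$ and $g/X_{\max}\to0$.

## 4 Specialized Bounds

### 4.1 Binary Features

Scoring systems are often built from yes-or-no questions. This restriction does not improve the dimension-free bound.

**Theorem 3 (Optimality for Binary Features).** *For every $\eta\in(0,1)$, there is a constant $C_\eta$ with the following property. Let $N$ and $\Lambda$ be integers with $N\ge C_\eta$ and $C_\eta\ln N\le\Lambda\le e^{N/C_\eta}$. Then there are a dataset of at most $N$ examples in $\{0,1\}^P$, where $P\le C_\eta\ln(N\Lambda)$, and a baseline with zero loss such that*
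$$\Lambda\ge(1-\eta)\,\frac{X_{\max}\sqrt{2\ln N}}{2\gamma_{\min}},$$
*yet every $\lambda\in\mathcal L_\Lambda$ has positive loss.*

*Proof.* See Appendix A.

### 4.2 Large Margins

When the margin is large, we can discard whole groups of coefficients before rounding. This changes the exponent in the bound.

**Theorem 4 (Resolution at a Fixed Margin).** *Let $q\ge1$ be an integer, and let $\gamma\in(0,1]$ satisfy $\gamma^2>1-1/q$. For all $N,P\ge2$,*
$$\Lambda^*(N,P,\gamma)\le\frac{q\,R(N,P-1)^{1/q}}{2\left(\gamma-\sqrt{(q-1)(1-\gamma^2)}\right)}+1.$$
*If also $\gamma^2<1-1/(q+1)$, then*
$$\Lambda^*(N,P,\gamma)=\Theta\!\left(\min\{P,\ln N\}^{1/(2q)}\right),$$
*where the implied constants depend only on $\gamma$.*

*Proof.* See Appendix A.

The exponent is therefore $1/2$ for $\gamma^2<1/2$, drops to $1/4$ for $1/2<\gamma^2<2/3$, drops to $1/6$ for $2/3<\gamma^2<3/4$, and so on.

## 5 Conclusion

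We determined the coefficient range that an integer classifier needs in order to match a real-valued classifier with a given margin. For small margins and large samples, the answer is $R(N,P-1)/(2\gamma)$ up to a factor $1+o(1)$, and a deterministic rounding algorithm attains it.

For fixed margins, we obtained the order of growth but not the constant. At the thresholds $\gamma^2=1/2,\,2/3,\,3/4,\dots$, our results only place the order between those of the two adjacent intervals. These two questions remain open.

## A Proofs of Theorems

### Proof of Lemma 1 (Moment Bound)

For $\tau\in(0,1)$, put $b=\operatorname{artanh}(\tau)/\tau$ and
$$F_b(u)=\ln\cosh u-\frac{u^2}{2b}.$$
The function $\tanh(u)/u$ decreases on $(0,\infty)$ and equals $1/b$ at $u=\operatorname{artanh}\tau$. Thus $F_b$ is even, vanishes at $0$, increases on $[0,\operatorname{artanh}\tau]$, and decreases afterward.

The right side of the claimed inequality is $s^2/(2\beta)+F_\beta(\theta)$, and $F_\beta(\theta)\ge0$. This settles the case of integer $w$.

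Otherwise, take $\tau=\max\{t,|c|\}$, so that $b\ge\beta$ and $h=bc$. The variable $2(w-z)$ equals $c\pm1$ with probability $e^{\mp h}/(2\cosh h)$. Therefore
$$\ln\mathbb E\,e^{2s(w-z)}=sc+\ln\cosh(s-h)-\ln\cosh h=\frac{s^2}{2b}+F_b(s-h)-F_b(h).$$

If $|c|\le t$, then $b=\beta$ and $|h|\le\theta$. Hence $F_b(h)\ge0$ and $F_b(s-h)\le F_\beta(\theta)$, which gives the claim.

If $|c|>t$, then $|h|=\operatorname{artanh}\tau$, so $h$ maximizes $F_b$. The expression is then at most $s^2/(2b)\le s^2/(2\beta)$. ∎

### Proof of Lemma 2 (Simultaneous Rounding)

If $N/k\ge2^d$, then $R(N/k,d)=\sqrt d$. Nearest-integer rounding gives $\|w-z\|_2\le\sqrt d/2$, and the Cauchy–Schwarz inequality finishes this case.

Otherwise, $t=R(N/k,d)/\sqrt d$ lies in $(0,1)$ and satisfies $dI(t)=\ln(N/k)$. Apply $t$-biased rounding independently to the coordinates of $w$, and let
$$\Phi(z)=\sum_{i=1}^N\exp\big(2\theta\sqrt d\,a_i^T(w-z)\big).$$
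By Lemma 1 with $s=\theta\sqrt d\,a_{ij}$ in coordinate $j$, the logarithm of the expectation of the $i$th term is at most
$$d\ln\cosh\theta+\frac{\theta^2d\,(\|a_i\|_2^2-1)}{2\beta}\le d\ln\cosh\theta.$$
The identity $I(t)=\theta t-\ln\cosh\theta$ now gives
$$\mathbb E\,\Phi\le N\cosh^d\theta=ke^{\theta td}.$$

Throughout Algorithm 1, $\sum_iW_i$ is the expectation of $\Phi$ conditioned on the coordinates already chosen. Each choice minimizes this quantity, so it never increases. The output thus satisfies $\Phi(z)\le ke^{\theta td}$. Every index with $a_i^T(w-z)>t\sqrt d/2$ contributes more than $e^{\theta td}$ to $\Phi(z)$, so there are at most $k-1$ such indices. ∎

### Proof of Theorem 1 (Entropy Resolution Bound) and Corollary 1

Let $w=\Lambda\rho/\|\rho\|_\infty$ and $a_i=\operatorname{sign}(\rho^Tx_i)\,x_i/X_{\max}$. One coordinate of $w$ equals $\pm\Lambda$. Keep that coordinate, and round the other $P-1$ coordinates by Lemma 2 with $k=1$, using the restrictions of the $a_i$ to those coordinates. Call the result $\lambda$.

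Rounding to an adjacent integer stays within $[-\Lambda,\Lambda]$, never reverses a sign, and fixes zero. By (5),
$$a_i^T\lambda\ \ge\ \frac{\Lambda\gamma_{\min}\|\rho\|_2}{X_{\max}\|\rho\|_\infty}-\frac{R(N,P-1)}2\ >\ 0$$
for every $i$. This proves the theorem.

For the corollary, use the same $w$, the vectors $a_i=y_ix_i/X_{\max}$, and the given $k$. Every example with $y_i\rho^Tx_i\ge g\|\rho\|_2$ has
$$a_i^Tw\ge\Lambda g/X_{\max}>\tfrac12R(N/k,P-1).$$
By Lemma 2, at most $k-1$ of these examples have $a_i^T\lambda\le0$. ∎

### Proof of Theorem 2 (Optimality of the Entropy Resolution Bound)

The upper bound follows from Theorem 1, after repeating examples if there are fewer than $N$.

For the lower bound, we find a small set of sign vectors whose convex hull contains a large cube, and then convert that set into a dataset. The role of $I$ in convex hulls of random sign vectors goes back to Dyer et al. (1992). We use the following form of the ε-net argument of Haussler and Welzl (1987).

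**Lemma 3 (Small Convex Hulls).** *Let $\Omega\subset\mathbb R^d$ with $1\le|\Omega|\le2^d$, and let $p\in(0,1]$. Call a point $v$ $p$-deep if $\Omega$ has at least $p|\Omega|$ pairwise disjoint nonempty subsets, each with mean $v$. There is a set $\mathcal C\subseteq\Omega$ with $|\mathcal C|\le(d+1)^2/p$ whose convex hull contains every $p$-deep point.*

*Proof.* Closed halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the Sauer–Shelah lemma, they cut out at most $(|\Omega|+1)^{d+1}\le2^{(d+1)^2}$ subsets of $\Omega$.

Draw $\lfloor(d+1)^2/p\rfloor$ independent uniform points of $\Omega$. The probability that they miss some such subset of size at least $p|\Omega|$ is at most
$$2^{(d+1)^2}e^{1-(d+1)^2}<1.$$
Let $\mathcal C$ be a sample that misses none.

A closed halfspace containing a $p$-deep point $v$ meets each subset with mean $v$. It therefore contains at least $p|\Omega|$ points of $\Omega$, and so it meets $\mathcal C$. By the separation theorem, $v\in\operatorname{conv}\mathcal C$. ∎

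**Lemma 4 (Hard Datasets).** *Let $t\in(0,1]$, and let $\mathcal C\subseteq\{-1,1\}^d$ satisfy $[-t,t]^d\subseteq\operatorname{conv}\mathcal C$. For every integer $\Lambda\ge1$, there is a dataset of $|\mathcal C|$ examples in $\mathbb R^{d+1}$ on which every $\lambda\in\mathcal L_\Lambda$ has positive loss, while some baseline has zero loss and normalized margin at least*
$$\frac{t\sqrt d}{2\Lambda\,(1+d/\Lambda^2)}.$$

*Proof.* Let $\mathbf 1$ be the all-ones vector. For each $\sigma\in\mathcal C$, include the example
$$x_\sigma=\left(\frac{td+\sigma^T\mathbf 1}{2\Lambda},\ -\sigma\right),\qquad y_\sigma=1.$$
Take $\rho=(\Lambda,\frac12,\dots,\frac12)$. The claim about the baseline follows from
$$\rho^Tx_\sigma=\frac{td}2,\qquad\|x_\sigma\|_2^2\le d\left(1+\frac d{\Lambda^2}\right),\qquad\|\rho\|_2^2\le\Lambda^2\left(1+\frac d{\Lambda^2}\right).$$

Suppose that $\lambda=(\lambda_0,z)\in\mathcal L_\Lambda$ has zero loss, and put $u=\lambda_0/(2\Lambda)\le\frac12$. Then $\sigma^T(z-u\mathbf 1)<utd$ for all $\sigma\in\mathcal C$, and hence for all $\sigma\in[-t,t]^d$. Maximizing over this cube gives
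$$\|z-u\mathbf 1\|_1<ud.$$
This forces $u>0$. But every integer is at distance at least $u$ from a number $u\in(0,\frac12]$, so $\|z-u\mathbf 1\|_1\ge ud$. This is a contradiction. ∎

We now prove the lower bound. By enlarging $C$, we may assume that $N$ and $1/\gamma$ exceed any given absolute constant. All implied constants below are absolute.

*Step 1: choosing the dimension.* Put
$$\ell=\ln N,\qquad K=\min\{1/\gamma,\ell\},\qquad d=\min\{P-1,\lceil K\ell\rceil\}.$$
If $d<P-1$, then $d\ge K\ell\ge2\ell$, so (4) and (2) give $R(N,d)^2\ge R(N,P-1)^2/(1+1/K)$. In all cases,
$$R(N,d)\ge\big(1-O(\gamma+1/\ell)\big)R(N,P-1).\tag{6}$$

*Step 2: choosing the sign vectors.* We claim that there are $t$ and $\mathcal C$ as in Lemma 4 with $|\mathcal C|\le N$ and
$$r:=t\sqrt d\ \ge\ \left(1-O\!\left(\frac{\ln\ell}{\ell}\right)\right)R(N,d).\tag{7}$$
If $2^d\le N$, take $t=1$ and $\mathcal C=\{-1,1\}^d$.

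Otherwise, set $N'=N/(d+1)^4$. Since $d\le\ell^2+1$, we have $N'=N^{1-O((\ln\ell)/\ell)}$. Define
$$t'=\frac{R(N',d)}{\sqrt d},\qquad m=\left\lceil\frac{(1-t')d}2\right\rceil,\qquad t=1-\frac{2m}d.$$
Then $t'-2/d\le t\le t'$. Since $d>\log_2N'$, (2) gives $t'd\ge\log_2N'$. Hence $t\ge(1-O(1/\ell))\,t'>0$, and (3) yields (7).

Fix $\varepsilon\in\{-1,1\}^d$. Partition the sign vectors with exactly $m$ negative entries into orbits under cyclic shifts. Each orbit has at most $d$ elements. Its mean is invariant under shifts and has coordinate sum $td$, so the mean is $t\mathbf 1$. Multiplying these orbits coordinatewise by $\varepsilon$ gives at least $\binom dm/d$ disjoint subsets of $\{-1,1\}^d$ with mean $t\varepsilon$.

The standard entropy estimate for binomial coefficients reads
$$\binom dm\ge\frac{2^de^{-dI(t)}}{d+1}.$$
Thus every vertex $t\varepsilon$ of $[-t,t]^d$ is $p$-deep for $p=e^{-dI(t)}/(d+1)^2$. Lemma 3 gives a suitable set $\mathcal C$ with
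$$|\mathcal C|\le(d+1)^4e^{dI(t)}\le(d+1)^4N'=N.$$

*Step 3: choosing the resolution.* By (7) and (2), $r^2\ge\min\{d,\ell\}/4$. Since $d\le2K\ell$, it follows that $r\ge1/2$ and $d/r^2\le8K\le8/\gamma$. Let
$$\Lambda=\left\lfloor(1-128\gamma)\,\frac r{2\gamma}\right\rfloor.$$
For $\gamma\le1/264$, we have $\Lambda\ge r/(4\gamma)$, and therefore $d/\Lambda^2\le128\gamma$. The normalized margin in Lemma 4 is then at least
$$\frac{\gamma}{(1-128\gamma)(1+128\gamma)}\ge\gamma.$$
Since $d+1\le P$, we conclude that $\Lambda^*(N,P,\gamma)\ge\Lambda+1>(1-128\gamma)\,r/(2\gamma)$. Combining this with (6) and (7) proves the theorem. ∎

### Proof of Theorem 3 (Optimality for Binary Features)

Fix an integer $m\ge5$, to be chosen large in terms of $\eta$. The constant $C_\eta$ is then chosen large in terms of $m$. Constants in $O(\cdot)$ are absolute. Put
$$h=\lfloor(m-3)\ln N\rfloor,\qquad s=2mh,\qquad d=ms,\qquad\delta=\frac s{2(m+1)}.$$
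Our assumption on $\Lambda$ ensures that $\Lambda\ge m^2s$.

*Step 1: a small family of binary vectors.* Let $\Omega$ be the set of vectors in $\{0,1\}^d$ with exactly $s$ ones. For $\varepsilon\in\{-1,1\}^d$ with coordinate sum zero, let
$$v_\varepsilon=\frac1m\mathbf 1+\frac1{m^2}\varepsilon.$$
Write $n=d/2=m^2h$ and $u=s/2=mh$. The number of vectors in $\Omega$ with $u+j$ ones in the positive half of $\varepsilon$ is
$$f(j)=\binom n{u+j}\binom n{u-j}.$$
This function is even, and for $1\le j\le u$,
$$\frac{f(j-1)}{f(j)}=\left(1+\frac{2j-1}{u-j+1}\right)\left(1+\frac{2j-1}{n-u-j+1}\right).$$
Hence $f$ is largest at $0$, so $f(0)\ge|\Omega|/(s+1)$. Also,
$$\ln\frac{f(0)}{f(h)}\le\frac{h^2}{u-h}+\frac{h^2}{n-u-h}=\frac h{m-1}+\frac h{m^2-m-1}\le\frac h{m-2}.$$

Partition the vectors counted by $f(h)$ into orbits under separate cyclic shifts of the two halves. Each orbit has at most $d^2$ elements and has mean $v_\varepsilon$. So every $v_\varepsilon$ is $p$-deep for $p=e^{-h/(m-2)}/(d+1)^3$. Lemma 3 gives $\mathcal C\subseteq\Omega$ whose convex hull contains every $v_\varepsilon$, with
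$$|\mathcal C|\le(d+1)^5N^{(m-3)/(m-2)}.$$
For fixed $m$, this is $o(N)$.

*Step 2: the dataset.* We use variables $z\in\mathbb R^d$, $a_1,\dots,a_{m+1}$, $b_1,\dots,b_{m-1}$ and $c$. We also use a chain of variables, a familiar device for forcing large weights in threshold functions.

The chain has levels $j=0,\dots,J$, and level $j$ consists of variables $g_{j,1},\dots,g_{j,n_j}$. Level $0$ is $g_{0,r}=b_r$, so $n_0=m-1$. We take
$$n_1=\dots=n_{J-2}=2,\qquad m\le n_{J-1}\le2m,\qquad n_J=1.$$
To specify $J$ and $n_{J-1}$, let $Y=2\Lambda/(s(m-1))\ge m$. Choose $J\ge2$ with $m\le Y/2^{J-2}<2m$, and put $n_{J-1}=\lceil Y/2^{J-2}\rceil$. Then
$$\Lambda\le T:=\frac s2\prod_{j=0}^{J-1}n_j\le\left(1+\frac1m\right)\Lambda.$$

Impose the following inequalities for all admissible indices and all $\xi\in\mathcal C$:
$$a_r<\xi^Tz,\qquad\xi^Tz<b_r,\tag{8}$$
$$\sum_rb_r<c,\qquad c<\sum_ra_r,\tag{9}$$
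$$g_{j,r}>\sum_{r'}g_{j-1,r'}\qquad(1\le j\le J).\tag{10}$$
The coefficients of the classifier are the entries of $z$, the number $c$, the numbers $-a_r$, and the numbers $(-1)^{j+1}g_{j,r}$ for $0\le j\le J$. With these signs, each inequality says that a sum of distinct coefficients is positive, or that it is negative. It is therefore the condition for classifying one labeled binary example correctly.

There are $2m|\mathcal C|+O(m+\ln\Lambda)\le N$ examples and $d+O(m+\ln\Lambda)\le C_\eta\ln(N\Lambda)$ features. Examples from (8) have $s+1$ ones, and the others have at most $2m+1$. Hence $X_{\max}=\sqrt{s+1}$.

*Step 3: no classifier in $\mathcal L_\Lambda$ has zero loss.* Suppose that integers satisfy (8)–(10). Let $\mu$ be the mean of the entries of $z$, and let $\Delta$ be the distance from $\mu$ to $\mathbb Z$. Let $\varepsilon$ equal $1$ on the $d/2$ largest entries of $z$, with ties broken arbitrarily, and $-1$ elsewhere. Let $z_*$ be the smallest of those $d/2$ entries. Then
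$$\varepsilon^Tz=\sum_j|z_j-z_*|\ge d\,|\mu-z_*|\ge d\Delta.$$
The inequalities (8) extend to $\operatorname{conv}\mathcal C$. Applying them to $v_{-\varepsilon}$ and $v_\varepsilon$ gives
$$a_r<s(\mu-\Delta/m),\qquad b_r>s(\mu+\Delta/m).$$
By (9), $(m-1)(\mu+\Delta/m)<(m+1)(\mu-\Delta/m)$, which simplifies to $\Delta<\mu$. This is impossible for $\mu\le1/2$. Hence every $b_r$ exceeds $s/2$, and (10) gives $g_{J,1}>T\ge\Lambda$.

*Step 4: the baseline.* Set
$$z=\tfrac12\mathbf 1,\qquad a_r=\frac s2-\delta,\qquad b_r=\frac s2+\delta,\qquad c=(m-1)\left(\frac s2+\delta\right)+\delta.$$
Give every variable at level $j$ the value $G_j$, where $G_0=s/2+\delta$ and $G_j=n_{j-1}G_{j-1}+\delta$. Every inequality then has slack exactly $\delta$. For the second inequality in (9), this uses $s-(2m+1)\delta=\delta$. Thus the resulting baseline $\rho$ has zero loss and $\gamma_{\min}=\delta/\|\rho\|_2$.

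Since $n_j\ge2$ for $j<J$, the recursion gives
$$G_J\le\left(\frac s2+2\delta\right)\prod_{j<J}n_j\le(1+O(1/m))\,\Lambda.$$
Level $j$ contributes $E_j=n_jG_j^2$ to $\|\rho\|_2^2$, and $E_j\le E_{j+1}/n_j$. Because $n_{J-1}\ge m$, the levels below $J$ contribute at most $2G_J^2/m$ in total. The variables $z$, $a_r$ and $c$ contribute $O(m^2s^2)=O(\Lambda^2/m^2)$. Hence $\|\rho\|_2\le(1+O(1/m))\Lambda$.

Finally, $s\ge2m(m-4)\ln N$, so
$$\frac{X_{\max}\sqrt{2\ln N}}{2\gamma_{\min}}=\frac{(m+1)\sqrt{s+1}\,\sqrt{2\ln N}}s\,\|\rho\|_2\le(1+O(1/m))\,\Lambda.$$
Taking $m$ large enough proves the theorem. ∎

### Proof of Theorem 4 (Resolution at a Fixed Margin)

*Upper bound.* Scale so that $\|\rho\|_2=X_{\max}=1$. Put $a_i=\operatorname{sign}(\rho^Tx_i)\,x_i$, so that $a_i^T\rho\ge\gamma$. Let $B=R(N,P-1)^{1/q}\ge1$, and partition the coordinates into the groups
$$S_l=\{j:B^{-l}<|\rho_j|\le B^{1-l}\}\quad(1\le l<q),\qquad S_q=\{j:|\rho_j|\le B^{1-q}\}.$$
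For some $l$, the vector $v$ that agrees with $\rho$ on $S_l$ and vanishes elsewhere has $\alpha:=\|v\|_2\ge1/\sqrt q$. Note that $v^T\rho=\alpha^2$. Splitting $a_i$ and $v/\alpha$ into components parallel and orthogonal to $\rho$ gives
$$\frac{a_i^Tv}\alpha\ \ge\ \gamma\alpha-\sqrt{1-\gamma^2}\sqrt{1-\alpha^2}\ \ge\ g:=\frac{\gamma-\sqrt{(q-1)(1-\gamma^2)}}{\sqrt q}.$$
The hypothesis $\gamma^2>1-1/q$ says that $g>0$. So $v$ makes the same predictions as $\rho$, with margin at least $g$. It remains to show that any integer $\Lambda>\sqrt q\,B/(2g)$ suffices.

If $l=q$, then $\|v\|_\infty/\|v\|_2\le\sqrt q\,B^{1-q}$, and Theorem 1 applies to the baseline $v$.

If $l<q$, round $w=\Lambda v/\|v\|_\infty$ to a nearest integer vector. The Euclidean error is at most $\sqrt{|S_l|}/2\le\alpha B^l/2$. On the other hand, $a_i^Tw\ge\Lambda g\alpha B^{l-1}>\alpha B^l/2$. Hence all predictions are preserved.

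By (2), the resulting bound is $O(\min\{P,\ln N\}^{1/(2q)})$ for fixed $\gamma$.

*Lower bound.* Suppose that $\gamma^2<q/(q+1)$. Choose an integer $K\ge2$ and a number $\omega\in(0,1)$, depending only on $\gamma$, such that $\kappa=(1+q/K)/\sqrt{q+1}$ satisfies $\kappa<1$ and
$$\gamma\kappa<(1-\omega)\sqrt{1-\gamma^2}\sqrt{1-\kappa^2}.\tag{11}$$
This is possible because, as $K\to\infty$ and $\omega\to0$, condition (11) becomes $\gamma^2<q/(q+1)$.

Given an integer $\Lambda\ge1$, let $M=K^2\Lambda$. Take blocks of coordinates indexed by $l=0,\dots,q$, where block $l$ has size $M^{2l}$. The total dimension is $n\le2M^{2q}$. Let $\rho$ be the unit vector that equals $M^{-l}/\sqrt{q+1}$ on block $l$.

Let $\lambda\in\{-\Lambda,\dots,\Lambda\}^n$ be nonzero. Write $Q=\|\lambda\|_2$, and let $A_l$ be the $\ell_1$-norm of $\lambda$ on block $l$. The Cauchy–Schwarz inequality, the coefficient range, and integrality give $A_l\le M^lQ$, $A_l\le\Lambda M^{2l}$, and $A_l\le Q^2$, respectively. Thus
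$$\frac{A_l}{M^lQ}\le\min\left\{1,\ \frac{\Lambda M^l}Q,\ \frac Q{M^l}\right\}.$$
The right side is at most $1/K$ unless $1/K<Q/M^l<K\Lambda$. Since $M=K^2\Lambda$, this exception occurs for at most one $l$. Summing over the blocks gives $|\rho^T\lambda|\le\kappa Q$.

Let $U$ be an $\omega$-net of the unit sphere of $\rho^\perp$. By the usual volume bound, we may take $|U|\le(3/\omega)^n$. Use the examples
$$x_u=\gamma\rho+\sqrt{1-\gamma^2}\,u,\qquad y_u=1\qquad(u\in U).$$
They are unit vectors, and $\rho$ has zero loss and normalized margin $\gamma$.

The component of $\lambda$ orthogonal to $\rho$ has norm at least $Q\sqrt{1-\kappa^2}$. So some $u\in U$ satisfies $u^T\lambda\le-(1-\omega)Q\sqrt{1-\kappa^2}$, and (11) gives $\lambda^Tx_u<0$. The zero vector also has positive loss.

Apply this construction with $\Lambda=\Lambda^*(N,P,\gamma)$. By the definition of $\Lambda^*$, the dataset must have more than $P$ features or more than $N$ examples. Therefore
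$$2\,(K^2\Lambda^*)^{2q}>\min\left\{P,\ \frac{\ln N}{\ln(3/\omega)}\right\},$$
which is the required lower bound. ∎
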